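# Algorithms for Tipping Interdependent Security Games of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that finds a tipping set, or a schedule of cash subsidies, within a factor $O(\kappa r\log n)$ of the cheapest. The guarantee holds for every $n$-player interdependent security game whose transfer probabilities are at most $1/2$ and lie entrywise within a factor $\kappa$ of a matrix of rank $r$. The method extends to binary-action games in which the incentive to invest increases with $m$ nonnegative linear summaries of the population. There a randomized version has expected ratio $O(m\log 2m)$, whatever the number of players. For these more general games, with incentives given by an oracle, we determine the best achievable ratio for every summary matrix, up to logarithmic factors.

## 1 Introduction

A regulator who wants every airline to screen its baggage may need to pay only a few of them. In the *interdependent security (IDS)* model of Kunreuther and Heal [20], screening becomes more valuable to a carrier as the bags it receives from others become safer, so a few subsidized investments can start a cascade. Kearns and Ortiz [18] observed this in a simulation of 122 carriers, where fixing the three largest at full investment brought along all the rest. Their experiment raises the question of how to find a cheap *tipping set* when no obvious candidate exists. Such sets have since been studied in general games with complementarities [12, 16], and the version with cash payments is known in contract theory as divide and conquer [6, 22].

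The general problem contains target set selection [10, 19], for which strong negative results are known. Chen [10] excludes a ratio of $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Charikar, Naamad and Wirth [9] exclude $n^{1/2-\epsilon}$ under a planted dense subgraph conjecture. Positive results cover special cases such as bounded treewidth [5], complete graphs [21], conservative thresholds [15], and cascades with boundedly many rounds [9]. See [11] for a recent formulation with general intervention costs.

Kearns and Ortiz point toward a different kind of structure. They compute all equilibria of *uniform transfer* games, whose transfer matrices have rank one apart from the diagonal. We show that the difficulty of tipping grows at most linearly with the rank, up to a logarithmic factor.

- If the transfer probabilities are at most $1/2$ and lie entrywise within a factor $\kappa$ of a rank-$r$ matrix, then tipping sets and cash subsidies can be approximated within $O(\kappa r\log n)$. Costs, losses and direct risks are arbitrary. The running time is a fixed polynomial, and the algorithm is not given $r$, $\kappa$ or the low-rank matrix (Theorem 9).

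- If incentives increase with $m$ nonnegative linear summaries of who invests, a randomized algorithm has expected ratio $O(m\log 2m)$ (Theorem 5).

- For such games, with incentives given by an oracle, the best ratio achievable with polynomially many queries is determined by the summary matrix. Up to logarithmic factors, it is the order of the largest strictly diagonally dominant submatrix (Theorems 5 and 8, with Lemma 7).

We know of no earlier approximation guarantee for tipping in terms of rank. Exact optimization is W[1]-hard with the rank as parameter, since it is already so for neighborhood diversity [14].

The closest algorithmic work is in scheduling. With one summary, tipping everybody is single-machine scheduling with general completion costs, read backward in time. Bansal and Pruhs [3] gave a constant-factor algorithm for that problem. We borrow their geometric cost levels, along with knapsack cover inequalities [7], the replacement of weighted covering by counting constraints [8], and multiplicative weights [1].

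With several summaries a new difficulty appears: the cascade can take many paths, and the subsidies determine which one it takes. We construct a path from a *fractional* policy before rounding anything. If the path stops short of the goal, it yields an inequality that improves the fractional policy. If it reaches the goal, we round so that the true cascade stays ahead of it.

## 2 Definitions

An IDS game has players $[n]=\{1,\dots,n\}$, with $n\ge2$. Player $i$ pays $C_i$ to invest and loses $L_i$ in a bad event. Investing removes a direct risk $p_i$. Each non-investing player $j\ne i$ independently transfers a bad event to $i$ with probability $q_{ji}<1$. All parameters are rational. By Equation (1) of [18], when the set $A$ invests, the expected cost to $i$ of investing exceeds that of not investing by the *shortfall*

$$F_i=C_i-p_iL_i\prod_{j\notin A\cup\{i\}}(1-q_{ji}).\tag{1}$$

We consider two instruments. The regulator may *clamp* player $i$ at investment for a fee $f_i>0$. A *tipping set* is a set whose clamping leaves full investment as the only Nash equilibrium (NE). Alternatively, the regulator may promise each player a *cash subsidy* for investing, with the same aim.

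Both are cases of one problem about summarization games [17] with several linear summaries [13]. A *tipping problem* consists of three parts.

- A nonzero matrix $W=(w_{ij})\in\mathbb R_{\ge0}^{m\times n}$. The *summary* of $A\subseteq[n]$ is the vector $\sigma(A)$ with $\sigma_i(A)=\sum_{j\in A}w_{ij}$.
- A coordinatewise nonincreasing *price* $c_j:\mathbb R_{\ge0}^m\to[0,\infty]$ for each player. This is the payment that induces $j$ to invest at a given summary.
- An upward-closed *goal* $G\subseteq\mathbb R_{\ge0}^m$.

A *policy* $s\in\mathbb R^n_{\ge0}$ costs $\sum_j s_j$. Its *cascade* is

$$A_0=\emptyset,\qquad A_{t+1}=\{j:s_j\ge c_j(\sigma(A_t))\}.\tag{2}$$

These sets increase to a fixed point $A_\infty$. The policy is *successful* if $\sigma(A_\infty)\in G$. Let OPT be the least cost of a successful policy. It is attained, because each payment can be lowered to the price at which its recipient enters, or to zero if the recipient never does.

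The prices and the goal are accessed through oracles. We assume that a successful policy exists, and that we know an integer $\beta$ with $\mathrm{OPT}\in\{0\}\cup[2^{-\beta},2^\beta]$. Polynomial time means polynomial in $\beta$ and the encoding length of $W$.

To express an IDS game in this form, put $w_{ij}=-\ln(1-q_{ji})$ for $i\ne j$, and $w_{ii}=0$. Append a row of ones, and let the goal be that this last summary is at least $n$. The shortfall becomes

$$F_i=C_i-p_iL_i\,e^{\sigma_i-\sigma_i([n])},$$

which is nonincreasing in $\sigma_i$. For clamping, let $c_i=0$ when $F_i<0$, and $c_i=f_i$ otherwise. For cash, let $c_i=\max(0,F_i)$.

**Lemma 1** *With clamping prices, $s$ is successful if and only if $\{i:s_i\ge f_i\}$ is a tipping set. With cash prices, OPT is the infimum of the total subsidies that make full investment the only NE.*

**Proof.** Suppose the cascade reaches everybody. In the cash case, raise every payment by an arbitrarily small amount. Once the earlier entrants invest, each unclamped player strictly prefers investing, whatever the others do. By induction, full investment is the only NE, pure or mixed. If instead the cascade stops at $A\ne[n]$, then the profile in which exactly $A$ invests is a NE. $\square$

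We use two parameters of $W$. The *resolution* $\mu(W)$ is the largest $k$ for which there are distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$ with

$$w_{i_aj_a}>\sum_{a'\ne a}w_{i_aj_{a'}}\qquad\text{for every }a.\tag{3}$$

Informally, it is the largest number of players whose individual choices can be read off from separate summaries.

The second parameter is the one that enters the analysis. For $d\in(0,\infty)^m$, put

$$b_{ij}=\min(1,w_{ij}/d_i),\qquad b_j=\max_i b_{ij}.\tag{4}$$

The *spread* of $W$ is

$$\rho(W)=\sup\Big\{\sum_j b_jy_j\;:\;d\in(0,\infty)^m,\ y\in[0,1]^n,\ \sum_j b_{ij}y_j\le1\text{ for all }i\Big\}.\tag{5}$$

Taking $y$ supported on one nonzero column, and $d$ small, shows that $\rho\ge1$. Bounding a maximum by a sum shows that $\rho\le m$, and that appending a row increases $\rho$ by at most 1.

## 3 Algorithms

We first obtain a guarantee in terms of the spread. We then bound the spread by the rank and by the resolution, and finally show that the dependence on the resolution is necessary.

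### 3.1 Fractional Cascades

The algorithm takes a guess $B$ for OPT and a guess $\hat\rho$ for $\rho$. Put $\eta=B/n$. An *offer* is a pair $o=(j,\ell)$ with $j\in[n]$ and $0\le\ell\le\lceil\log_2n\rceil$. Its *value* is $\pi_o=2^\ell\eta$. Let $N$ be the number of offers.

At a vector $h\in\mathbb R^m_{\ge0}$, the *current offer* of $j$ is its least valuable offer with $\pi_o\ge c_j(h)$, if there is one. As $h$ increases, a player may acquire a current offer, and afterward that offer can only move down.

A *fractional policy* gives each offer a mass $x_o>0$. Put $\gamma=1/(4\hat\rho)$. An offer is *heavy* if $x_o\ge\gamma$, and *light* otherwise. Subroutine **FractionalCascade** in Figure 1 credits heavy offers in full, and credits one light offer for every $\gamma$ units of mass. It records *quotas* which an actual set of offers must meet to justify this credit.

---

Algorithm **CheapTip**
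**Input:** A tipping problem and guesses $B,\hat\rho$.
**Output:** A successful policy, or "fail".

1. Set $z_o\leftarrow1$ for every offer $o$.
2. **repeat** $\lfloor32n\ln N\rfloor+1$ times:

   (a) Set $x_o\leftarrow 12B\,z_o/(\pi_oZ)$, where $Z=\sum_o z_o$.

   (b) Run **FractionalCascade**$(x)$, obtaining $h,D,J,g$ and a list of quotas.

   (c) **if** $h\in G$: let $T$ consist of all heavy offers, together with light offers that meet the quotas, chosen as in Lemma 4. Return the policy that pays each player the largest value of its offers in $T$, or zero if it has none.

   (d) **else**: let $d_i=g_i$ if $g_i>0$. Otherwise let $d_i$ be the least positive entry of row $i$, or 1 for a zero row. Define $b_j$ by (4), and choose rationals $a_j$ with $b_j\le a_j\le\min(1,2b_j)$. For each $j\in J$, with current offer $o$ at $h$, set $z_o\leftarrow z_o(1+\eta a_j/\pi_o)$.

3. Return "fail".

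Subroutine **FractionalCascade**
**Input:** A fractional policy $x$.
**Output:** The final values of $h,D,J,g$, and the quotas from all stages.

1. Set $h\leftarrow0$.
2. Perform one *stage*:

   (a) Let $D$ be the set of players whose current offer at $h$ is heavy, and $J$ the set whose current offer is light. For $j\in J$, write $x_j$ for the mass of that offer.

   (b) For each row $i$, list $J$ by decreasing $w_{ij}$, breaking ties by index. For each integer $k\ge1$ with $k\gamma\le\sum_{j\in J}x_j$, let $P_{ik}$ be the shortest prefix of mass at least $k\gamma$, and let $e_{ik}$ be its last player. Record the quota "choose at least $k$ of the current offers of $P_{ik}$". Set $g_i\leftarrow\sum_k w_{i,e_{ik}}$.

   (c) For each $i$, set $h_i\leftarrow\max(h_i,\ \sigma_i(D)+g_i)$.

3. **if** step 2(c) created or changed a current offer, **go to** step 2. Otherwise return.

---

Figure 1: Algorithm **CheapTip**

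Each offer becomes current at most once, so there are at most $N+1$ stages. Since light offers have mass below $\gamma$, the players $e_{i1},e_{i2},\dots$ are distinct. Hence every $h_i$ is always a sum of distinct entries of row $i$.

For the next two lemmas, assume $B\ge\mathrm{OPT}$ and fix an optimal policy $s^*$. For each $j$, let $X^*$ contain all offers to $j$ up to and including the first whose value is at least $s_j^*$. That offer exists because $s_j^*\le B$, and its value is at most $\max(\eta,2s_j^*)$. Summing a geometric series gives

$$\sum_{o\in X^*}\pi_o\le\sum_j(2\eta+4s_j^*)\le6B.\tag{6}$$

The first lemma says that a stalled fractional cascade separates $x$ from $X^*$.

**Lemma 2** *(Obstacle Lemma) Suppose that* **FractionalCascade** *returns $h\notin G$. Let $J^*$ be the set of players in $J$ whose current offer belongs to $X^*$. Then*

$$\text{(a)}\ \ \sum_{j\in J}b_jx_j\le2\gamma\rho,\qquad\qquad\text{(b)}\ \ \sum_{j\in J^*}b_j\ge1.$$

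**Proof.** By the stopping rule, the current offers at the returned $h$ are those used in the last stage. Also $h\ge\sigma(D)+g$.

(a) Fix a row $i$. In the order used for that row, give the players $j\in J$ consecutive intervals of lengths $x_j$, starting at 0 and closed on the right. Let $\phi$ equal $w_{ij}$ on the interval of $j$, and 0 beyond the last interval. Then $\phi$ is nonincreasing, and $\sum_{k\ge1}\phi(k\gamma)=g_i\le d_i$. Therefore

$$\sum_{j\in J}b_{ij}x_j=\int_0^\infty\min\Big(1,\frac{\phi(u)}{d_i}\Big)\,du\le\gamma+\gamma\sum_{k\ge1}\frac{\phi(k\gamma)}{d_i}\le2\gamma.$$

Thus the vector equal to $x_j/(2\gamma)$ on $J$, and to zero elsewhere, is feasible in (5). This proves (a).

(b) Let $A=\{j:s_j^*\ge c_j(h)\}$, and suppose that $\sigma(A)\le h$. If a set $A_t$ in the cascade of $s^*$ lies in $A$, then $c_j(\sigma(A_t))\ge c_j(h)$ for every $j$, so $A_{t+1}$ lies in $A$ too. It follows that $\sigma(A_\infty)\le h$. Since $s^*$ is successful and $G$ is upward closed, $h\in G$, a contradiction.

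Hence some row has $\sigma_i(A)>h_i\ge\sigma_i(D)+g_i$. For this row $\sigma_i(A\setminus D)>g_i$, and so $\sigma_i(A\setminus D)\ge d_i$, including when $g_i=0$. Consequently $\sum_{j\in A\setminus D}b_{ij}\ge1$. Every player in $A$ has a current offer at $h$, and that offer lies in $X^*$. Thus $A\setminus D\subseteq J^*$, which proves (b). $\square$

**Lemma 3** *(Search Lemma) If $B\ge\mathrm{OPT}$ and $\hat\rho\ge\rho$, then* **CheapTip** *does not fail.*

**Proof.** Consider one execution of step 2(d). Lemma 2(a) gives $\sum_{j\in J}a_jx_j\le4\gamma\rho\le1$. So $Z$ is multiplied by

$$1+\frac{\eta}{12B}\sum_{j\in J}a_jx_j\le e^{\eta/(12B)}.$$

Let $\Phi=\sum_{o\in X^*}\pi_o\ln z_o$, which starts at zero. We have $\eta a_j/\pi_o\in[0,1]$, and $\ln(1+u)\ge u\ln2$ on that interval. By Lemma 2(b), the update increases $\Phi$ by at least $\eta\ln2$.

Since $1\le z_o\le Z$, inequality (6) gives $\Phi\le6B\ln Z$. After $t$ updates, therefore,

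$$t\eta\ln2\le6B\ln N+t\eta/2.$$

As $B=n\eta$, this forces $t\le32n\ln N$. $\square$

It remains to round. Our deterministic bound needs only a greedy argument. To remove the dependence on $n$, we use the following linear programming rounding theorem.

**Multicover rounding (Bansal and Pruhs [4]).** *Consider a finite set of items with nonnegative costs, and a family of subsets with integer demands. Let $\varphi\ge2$. Suppose that, for all $u$ and $k$, every collection of $u$ items has at most $\varphi uk$ distinct nonempty intersections of size at most $k$ with members of the family. Given a vector with entries in $[0,1]$ that meets all demands fractionally, a randomized polynomial-time algorithm finds a set of distinct items that meets them. Its expected cost is $O(\log\varphi)$ times the fractional cost.*

**Lemma 4** *(Rounding Lemma) Suppose that* **FractionalCascade** *returns $h\in G$. Every set $T$ that contains the heavy offers and meets the quotas gives a successful policy. In polynomial time, one can find such a set of total value $O(\hat\rho B\log(2mn))$ deterministically, or of expected total value $O(\hat\rho B\log 2m)$ with randomization.*

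**Proof.** Let $A_\infty$ be the end of the cascade of the policy given by $T$. We show by induction over stages that $h\le\sigma(A_\infty)$. This holds initially. Suppose that it holds at the start of a stage. Any player whose current offer lies in $T$ is paid at least $c_j(h)\ge c_j(\sigma(A_\infty))$, and so belongs to $A_\infty$. These players include all of $D$.

Fix a row $i$, and list in its order the players of $J$ whose current offers lie in $T$. By the quota for $P_{ik}$, the $k$th of them has weight at least $w_{i,e_{ik}}$. Their total weight is therefore at least $g_i$, and $\sigma_i(A_\infty)\ge\sigma_i(D)+g_i$. This completes the induction. Since the final $h$ lies in $G$, the policy is successful.

For the cost, put $y=x/\gamma$. Then $\sum_o\pi_oy_o=V$, where $V=48\hat\rho B$. The heavy offers have $y_o\ge1$, so their total value is at most $V$. On the light offers, $y$ has entries below 1 and meets every quota fractionally.

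Choose light offers greedily, by least value per unmet quota containing them. Let $\Delta$ be the total remaining demand. Since $y_o\le1$, the restriction of $y$ to unchosen offers still meets each remaining demand. By averaging, some unchosen offer costs at most $V/\Delta$ per unit of demand that it removes. Initially $\Delta\le(N+1)mn^2$. Summing the harmonic series gives a total value of $O(V\log(2mn))$.

For the randomized bound, take any $u$ light offers. Each is current during an interval of stages, so the set of those that are current takes at most $2u+1$ values. A quota intersects the collection in a prefix of one of these sets, in one of $m$ fixed orders. There are thus at most $(2u+1)mk\le3muk$ nonempty intersections of size at most $k$. Apply multicover rounding with $\varphi=3m$. $\square$

The three lemmas combine to give our main algorithmic result.

**Theorem 5** *For every tipping problem with rational $W$, a deterministic polynomial-time algorithm finds a successful policy of cost*

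$$O(\rho(W)\log(2mn))\cdot\mathrm{OPT}.$$

*A randomized polynomial-time algorithm finds one of expected cost $O(\rho(W)\log 2m)\cdot\mathrm{OPT}$, and hence at most $O(m\log 2m)\cdot\mathrm{OPT}$. The same bounds hold for the tipping problems of an IDS game, in time polynomial in the size of the game.*

**Proof.** First test the zero policy. If it fails, run **CheapTip** for all powers of two $B\in[2^{-\beta},2^\beta]$ and $\hat\rho\in[1,2m]$, and keep the cheapest output. Every output is successful by Lemma 4. One run has $\mathrm{OPT}\le B<2\,\mathrm{OPT}$ and $\rho\le\hat\rho<2\rho$. Lemmas 3 and 4 give the claimed cost for that run.

The numbers of runs, updates and stages are polynomial in $m$, $n$ and $\beta$. For rational $W$, take $a_j=b_j$. These numbers depend only on entries and subset sums of rows of $W$, so all the weights $z_o$ have polynomial length.

In an IDS game, the subset sums of each of the first $n$ rows are logarithms of rationals of polynomial length. Storing those rationals allows exact comparisons and exact evaluation of prices. The logarithms themselves are needed only to choose the $a_j$, for which constant relative accuracy suffices. Finally, OPT is a sum of at most $n$ prices of polynomial length, so $\beta$ can be taken polynomial. $\square$

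### 3.2 Rank and Resolution

The next lemma allows one exceptional zero in each row, to accommodate the diagonal of an IDS game. Its proof uses the maximum-volume basis of Auerbach's lemma, also called a barycentric spanner [2].

**Lemma 6** *(Rank Lemma) Let $M$ be a real matrix of rank at most $r$, and let $\kappa\ge1$. Suppose that $M_{ij}\le w_{ij}\le\kappa M_{ij}$ at all positions, except possibly at one zero entry of $W$ in each row. Then $\rho(W)\le(\kappa+1)r$.*

**Proof.** Fix $d$ and $y$ as in (5). Among the scaled rows $M_{i\cdot}/d_i$, choose a basis of their span with maximum volume. Let $I$ be its index set, so $|I|\le r$. By Cramer's rule, every scaled row is a combination of the basis rows with coefficients in $[-1,1]$.

Let $E$ be the set of columns that are exceptional for some row in $I$. Then $|E|\le r$. For $j\notin E$ and $i'\in I$, we have $0\le M_{i'j}\le w_{i'j}$. So whenever $j\notin E$ and $w_{ij}>0$,

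$$\frac{w_{ij}}{d_i}\le\kappa\frac{M_{ij}}{d_i}\le\kappa\sum_{i'\in I}\frac{w_{i'j}}{d_{i'}}.$$

Truncating at 1 gives $b_j\le\kappa\sum_{i'\in I}b_{i'j}$. The columns outside $E$ therefore contribute at most $\kappa r$ to $\sum_jb_jy_j$. Those in $E$ contribute at most $r$. $\square$

Strictly diagonally dominant matrices are nonsingular, so the resolution never exceeds the rank. It can be far smaller, and it still controls the spread.

**Lemma 7** *(Resolution Lemma) For every $W$, we have $\rho(W)\le1+12\,\mu(W)\lceil\log_2n\rceil$.*

**Proof.** Fix $d$ and $y$ as in (5). Columns with $b_j\le1/n$ contribute at most 1. The others lie in $\lceil\log_2n\rceil$ classes of the form $\{j:\lambda/2<b_j\le\lambda\}$, with $\lambda\le1$. Fix a class of total mass $Y=\sum y_j>0$. It suffices to show that $\lambda Y\le12\mu$.

Let $k=\lfloor\lambda Y/4\rfloor$. Draw $j_1,\dots,j_k$ independently from the class, with probabilities $y_j/Y$. Let $i_a$ be the first row attaining $b_{j_a}$. Given $j_a$, the constraint on row $i_a$ in (5) implies

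$$\mathbb E\sum_{a'\ne a}b_{i_aj_{a'}}\le k/Y\le\lambda/4.$$

Call $a$ *good* if this sum is at most $\lambda/2$. By Markov's inequality, some outcome has at least $k/2$ good indices.

Good indices have distinct rows and distinct columns, since a repetition would put a term larger than $\lambda/2$ in the sum. For a good index, no term of the sum is truncated, and so

$$\sum_{a'\ne a}w_{i_aj_{a'}}\le d_{i_a}\lambda/2<w_{i_aj_a}.$$

The good indices thus satisfy (3), and $k\le2\mu$. Since $\mu\ge1$, we conclude that $\lambda Y<8\mu+4\le12\mu$. $\square$

### 3.3 Hardness of High-Resolution Games

We now show that resolution is an obstacle for *every* summary matrix, when prices are arbitrary. The proof hides a random set from the algorithm, a standard device in oracle lower bounds (see, for example, [23]).

**Theorem 8** *Fix any $W$, and the goal $\{\sigma:\sigma\ge\sigma([n])\}$. For every randomized algorithm that makes at most $Q$ price queries, there are finite nonincreasing prices on which, with probability at least $3/4$, its output either is unsuccessful or costs at least*

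$$\frac{\mu(W)}{2\lceil\log_2(Q+1)\rceil+4}\cdot\mathrm{OPT}.$$

**Proof.** Let $k=\lceil\log_2(Q+1)\rceil+2$. We may assume $k\le\mu/2$, since otherwise the claimed factor is below 1. Take rows and columns satisfying (3), and call the players $j_1,\dots,j_\mu$ *visible*. Define

$$\Gamma(\sigma)=\{a:\sigma_{i_a}\ge w_{i_aj_a}\}.$$

This set increases with $\sigma$. When only visible players invest, it consists of exactly their indices.

For a $k$-set $S\subseteq[\mu]$, call $\sigma$ *open* if $|\Gamma(\sigma)|\ge\mu/2$ or $S\subseteq\Gamma(\sigma)$. All prices are zero at open summaries. Elsewhere, visible players have price 1 and the others have price $\mu$. Paying 1 to each player indexed by $S$ is successful, so $\mathrm{OPT}\le k$.

A policy of cost below $\mu/2$ initially induces only visible players, with an index set $U$ of size below $\mu/2$. Unless $S\subseteq U$, its cascade stops there, at a summary that is not open. Since $\sigma([n])$ is open, the policy then fails.

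Fix the algorithm's coins, and run it on the reference prices obtained by omitting the clause "$S\subseteq\Gamma(\sigma)$". Collect the sets $\Gamma(\sigma)$ of size below $\mu/2$ at its queries, and also the set $U$ if its output costs less than $\mu/2$. A uniformly random $S$ lies inside one of these sets with probability at most $(Q+1)2^{-k}\le1/4$.

Otherwise, the run on the prices for $S$ is identical, and its output fails or costs at least $\mu/2$. Averaging over the coins gives a single $S$ for which this happens with probability at least $3/4$. $\square$

The prices in this proof have $\beta=O(\log n)$. For every $W$, then, the best ratio achievable with a number of queries polynomial in $m$, $n$ and $\beta$ lies between

$$\Omega\!\left(\frac{\mu(W)}{\log(2mn)}\right)\qquad\text{and}\qquad O\big(\mu(W)\log n\,\log 2m\big).$$

Taking $W$ to be the identity shows that the ratio $O(m\log 2m)$ is optimal within a factor $O(\log^2 2m)$.

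Theorem 8 uses prices more general than those of Equation (1), so it does not say that every IDS network of high resolution is hard. For IDS games, we note only what follows from published results. Giving every edge of a graph the same small transfer probability turns (1) into a threshold rule on the number of investing neighbors. Since the rank is at most $n$, a ratio of $r^{1/2-\epsilon}\operatorname{polylog}n$ in polynomial time would refute the conjecture used in [9].

## 4 Application: Airline Baggage Security

We return to IDS games, under three models of how bags move between carriers.

In the first, transfer rates roughly follow a few factors, such as regional traffic volumes. The game has *rank $r$ with distortion $\kappa$* if some real matrix $M$ of rank at most $r$ satisfies $M_{ij}\le q_{ji}\le\kappa M_{ij}$ for all $i\ne j$. Here $r,\kappa\ge1$.

In the second, risk passes through $r$ hubs. Carrier $j$ contributes risk $\delta_{jc}<1$ at hub $c$, and carrier $i$ is exposed to a set $H_i$ of hubs, so that

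$$1-q_{ji}=\prod_{c\in H_i}(1-\delta_{jc}).$$

Uniform transfer is the case of one hub shared by everybody.

The third model is the *graphical uniform transfer* class, for which Kearns and Ortiz proved that extending a partial assignment to a pure NE is NP-complete. Here $q_{ji}=\delta_j>0$ along the edges of a graph, and $q_{ji}=0$ elsewhere. We consider graphs with some random edges added.

**Theorem 9** *The cheapest tipping set with arbitrary fees, and the cheapest cash subsidies, can each be approximated in polynomial time within the following factors.*

*(a) $O(\kappa r\log n)$, deterministically, if the game has rank $r$ with distortion $\kappa$ and all $q_{ji}\le1/2$. The algorithm needs only the game.*

*(b) $O(r\log 2r)$, in expectation, if the game is given in terms of $r$ hubs.*

*(c) $O(\tau^{-1}\log^3n)$, deterministically, for graphical uniform transfer games on a graph obtained from any directed or undirected graph by adding each absent edge independently with probability $\tau>0$. With probability at least $1-1/n$ over the graph, this holds simultaneously for all choices of the game's parameters.*

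**Proof.** In each case we use Lemma 1 and Theorem 5. The appended row of ones increases the spread by at most 1.

(a) For $0\le q\le1/2$, we have $q\le-\ln(1-q)\le2q$. Lemma 6, with distortion $2\kappa$, gives $\rho\le(2\kappa+1)r+1$.

(b) Use one row per hub, with entries $-\ln(1-\delta_{jc})$, together with the row of ones. For a player $i$ outside $A$, the original summary $\sigma_i(A)$ equals the sum of the hub summaries over $H_i$. Substitute that sum into the price of $i$. The cascade is unchanged, because outsiders face the same prices and insiders never leave. Prices can be evaluated exactly as in Theorem 5, and now $m=r+1$.

(c) Suppose that $k$ rows and columns of the transfer part of $W$ satisfy (3). Number the pairs so that $\delta_{j_1}\ge\dots\ge\delta_{j_k}$. For $a'<a$, there can be no edge from $j_{a'}$ to $i_a$. At most $k$ of these $k(k-1)/2$ positions have $j_{a'}=i_a$, and an undirected edge accounts for at most two positions. So at least $k(k-3)/4$ specified edges are absent.

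The probability that such a pattern occurs anywhere in the graph is at most $n^{2k}e^{-\tau k(k-3)/4}$. For $k=\lceil3+12\tau^{-1}\ln n\rceil$, this is at most $n^{-k}$. The pattern depends only on the graph. When it is absent, the resolution is below $k$ for every choice of parameters, and Lemma 7 gives $\rho=O(\tau^{-1}\log^2n)$. $\square$

The proof of (a) also gives ratio $O(\kappa r\log n)$ for target set selection with arbitrary thresholds and costs, whenever the nonnegative influence matrix has rank $r$ with distortion $\kappa$. It covers partial goals as well. To secure a prescribed share of all traffic, replace the row of ones by the carriers' volumes.

Finally, Kearns and Ortiz had transfer data but no estimates of costs or direct risks. A regulator in that position may want one policy that succeeds in each of $K$ candidate games. If all of them satisfy the assumptions of (a), the cheapest such policy can be approximated within $O(\kappa r\log(Kn))$.

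To see this, run **FractionalCascade** in every game with the same $x$, and update using any game in which it stalls. Lemmas 2 and 3 apply with $s^*$ an optimal common policy. Once every run reaches its goal, meet all of their quotas together. The total demand in Lemma 4 grows by a factor of at most $K$, which gives the stated ratio.
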